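# Distance Controls Volume: A Dimension-Free Analysis of Non-Convex Gibbs-ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs-ERM is a standard idealization of training with noisy gradient methods, and its excess risk is expected to depend on an *effective dimension* rather than on the number of parameters. For non-convex risks this expectation rests on the Laplace approximation, which breaks down in overparameterized models. We prove an effective-dimension bound for models that are polynomial in their parameters. It needs no convexity, no isolated minima and no Lipschitz Hessian, and it does not involve the ambient dimension.

The bound follows from a *reverse Gaussian isoperimetric inequality*: if a sublevel set of a degree-$q$ polynomial lies within distance $r\ge1$ of a typical Gaussian point, then a slightly larger sublevel set has Gaussian measure at least $e^{-\tilde O(q^3r^2)}$. This determines the free energy of every polynomial risk, up to a factor that we show to be optimal. It also implies that Gibbs-ERM matches the risk of *any* algorithm that moves $r$ standard deviations away from its random initialization, with a sample complexity in which $\tilde O(q^3r^2)$ replaces the number of parameters. A similar statement holds for tanh networks of fixed depth, with polylogarithmic dependence on the width.

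## 1 Introduction

Let $S=(z_1,\dots,z_m)$ be an i.i.d. sample from an unknown distribution on $\mathcal Z$, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,M]$ be a loss function. Write $R(w)=\mathbb E_z\,\ell(w,z)$ for the risk and $\hat R_S(w)=\frac1m\sum_i\ell(w,z_i)$ for the empirical risk. The *Gibbs-ERM* learner returns a draw $\hat w$ from
$$
\hat p_{S,\gamma}(w)\propto e^{-\gamma(\hat R_S(w)+\lambda\|w\|^2)},\qquad \gamma,\lambda>0 .
$$
Equivalently, it reweights the Gaussian $\mathcal N(0,\sigma^2I)$, where $\sigma^2=1/(2\gamma\lambda)$, by $e^{-\gamma\hat R_S}$. We denote a draw from this Gaussian by $w_0$ and think of it as a random initialization.

***Effective dimension.*** Raginsky et al. (2017) bounded the excess risk of Gibbs-ERM in terms of $d$. Kuzborskij, Cesa-Bianchi and Szepesvári (2019) proposed to replace $d$ by $\operatorname{tr}(H(H+2\lambda I)^{-1})$, where $H$ is the Hessian of the risk at a minimizer. Their analysis assumes isolated minima and expands the risk on an ellipsoid of radius $\rho$ around each of them.

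These ellipsoids must carry most of the Gibbs mass, which requires $\gamma\rho^2\gtrsim d$. With the other constants fixed, the Taylor remainder $\gamma\rho^3$ is then small only if $\gamma\gg d^3$, and the sampling term $\gamma/\sqrt m$ of their bound only if $m\gg d^6$. Overparameterized non-convex models, which motivated the proposal, are therefore out of reach.

***Gibbs-ERM as a model of training.*** The density $\hat p_{S,\gamma}$ is stationary for the Langevin diffusion, but mixing may take exponential time. It is thus unclear whether the success of gradient descent on a problem implies anything about Gibbs-ERM. Gradient descent only has to find one good parameter, while Gibbs-ERM needs the good parameters to have non-negligible Gaussian volume.

***Volume and distance.*** Both questions ask for a lower bound on the Gaussian measure of a non-convex sublevel set. Isoperimetry says that a set of standard Gaussian measure $e^{-K}$ is within distance $\sqrt{2K}$ of half of the Gaussian mass. We need the converse. For general sets it is false, as a slightly thickened fine lattice shows.

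### 1.1 Our Contribution

We prove the converse for sublevel sets of polynomials, with constants that do not depend on $d$ (Theorem 2).

To describe its consequences, suppose that $R\le P$ for a polynomial $P$ of degree $q$. The main example is regression with a predictor that is polynomial in $w$. There $R$ is the square risk of the clipped predictor and $P$ is that of the unclipped one. This covers matrix and tensor factorizations, phase retrieval, deep linear networks, and networks with polynomial activations, at any width. Let
$$
\mathbb E\,P(w_0)\le b,\qquad L=\ln(2+\gamma b),\qquad \kappa=360\,q^3L. \tag{1}
$$
The only scale parameter is the risk at initialization, and it enters through a logarithm.

**Free energy.** PAC-Bayesian theory controls the risk of Gibbs-ERM by the free energy $\mathcal F(P)=-\frac1\gamma\ln\mathbb E\,e^{-\gamma P(w_0)}$. We show (Theorem 3) that this integral is equivalent to the value of an optimization problem:
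$$
\mathbb E\min_w\big\{P(w)+\lambda\|w-w_0\|^2\big\}\;\le\;\mathcal F(P)\;\le\;\mathbb E\min_w\big\{P(w)+\kappa\lambda\|w-w_0\|^2\big\}+\frac{220\,qL^2}{\gamma}.
$$
The first inequality is Talagrand's. The second is new, and the order $q^3L$ of $\kappa$ cannot be improved (Proposition 4).

**Excess risk.** From this we obtain (Theorem 6)
$$
\mathbb E\,R(\hat w)\le\min_w\big\{P(w)+\kappa\lambda\|w\|^2\big\}+\frac{\kappa}{2\gamma}\,\mathbb E\operatorname{tr}\!\big(H^\star(H^\star+2\kappa\lambda I)^{-1}\big)+\frac{220\,qL^2}{\gamma}+\frac{M^2\gamma}{8m}. \tag{2}
$$
Here $H^\star$ is the Hessian of $P$ at the global minimizer of a regularized risk whose penalty has a random center. This minimizer is almost surely unique and non-degenerate, so isolation of the minima is no longer an assumption.

Unlike the bound of Kuzborskij et al. (2019), (2) has no Taylor remainder and no term for the mass outside the ellipsoids. The price is the factor $\kappa$ and the penalty on the comparator. For the square loss, the last term can be traded for a factor 2 in the excess risk, and one may take $\gamma\asymp m$. For linear least squares this gives the usual ridge bound, a bias term plus the effective dimension divided by $m$, up to logarithms.

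**Comparison with training algorithms.** Let an arbitrary algorithm start at $w_0$ and return $w_{\rm alg}$, with $\mathbb E\|w_{\rm alg}-w_0\|^2\le r^2\sigma^2$. For the square loss with Bayes risk $R^\circ$, we show (Corollary 7) that
$$
\mathbb E\,R(\hat w)-R^\circ\le 2\big(\mathbb E\,P(w_{\rm alg})-R^\circ\big)+\tilde O\!\Big(\frac{q^3(1+r^2)}{m}\Big).
$$
One temperature achieves this for all algorithms and all $r$ simultaneously. The model need not be close to its linearization along the path of the algorithm. Theorem 8 gives a comparison of the same kind for deep tanh networks.

**Scope.** Our results are statistical and do not address the cost of sampling. The degree of a nonlinear network grows exponentially with its depth, and ReLU activations are not covered.

### 1.2 Additional Related Work

The reduction of the risk to the free energy is classical (Zhang, 2006; Catoni, 2007). The difficulty lies in evaluating the free energy. Spokoiny (2023) justifies the Laplace approximation in terms of an effective dimension, for densities with one dominant mode and small higher derivatives. Singular learning theory (Watanabe, 2009) allows non-isolated minima and has been combined with PAC-Bayesian bounds (Wang and Yang, 2026). Its learning coefficient describes a fixed model as $\gamma\to\infty$, whereas our constants are uniform over models.

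The idea that good solutions occupy a large volume is known as the volume hypothesis. It has been studied experimentally by Chiang et al. (2023) and Pakman et al. (2026). Existing positive results use a narrow teacher network (Buzaglo et al., 2024; Vaintrob and Hänni, 2026) or, for the training loss of Langevin dynamics, a well-conditioned tangent kernel (Tsipory et al., 2026). Some condition is necessary, since sampling can fail in wide matrix factorizations where gradient descent succeeds (Alexander et al., 2025). Minimization with a randomly centered penalty is a known heuristic for posterior sampling (Pearce et al., 2020).

Eldan and Ledoux (2019) prove a reverse transportation inequality whose error involves the Gaussian width of the set of gradients of the potential. That width is infinite for polynomials of degree two or more.

Our proof draws on integral geometry. Bürgisser et al. (2008) and Lotz (2015) bound volumes of tubes around varieties by combining the tube formula of Weyl (1939), random sections and Bézout's theorem, and we follow this strategy. The link between Gaussian tubes and Gaussian images of spheres underlies the kinematic formula of Taylor (2006). The first-order term of our Lemma 1 corresponds to the surface area bound of Kane (2011). The new step is to retain, in every term of a dimension-free expansion, the probability that a random sphere meets the set. This turns an upper bound on tubes into a lower bound on volume.

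## 2 Preliminaries

The notation $f\lesssim g$ hides a universal constant, and $\tilde O$ also hides logarithms. Degrees satisfy $q\ge1$. The standard Gaussian measure on $\mathbb R^d$ is $\mu$, its density is $\varphi$, and $\|p\|_k$ is the norm in $L^k(\mu)$. For a closed set $A$ let $A^r=\{x:\operatorname{dist}(x,A)\le r\}$.

The unit sphere of $\mathbb R^{k+1}$ is $\mathbb S^k$, its area is $|\mathbb S^k|$, and $\nabla_{\mathbb S},\nabla^2_{\mathbb S}$ are the spherical gradient and Hessian. Integrals over hypersurfaces are taken with respect to surface measure, and an empty determinant equals one.

Let $\Gamma$ be a $d\times(k+1)$ matrix with independent standard Gaussian entries, so that $\Gamma u\sim\mu$ for each $u\in\mathbb S^k$. The *hitting probability* of $A$ is
$$
h_k(A)=\mathbb P\big(\Gamma u\in A\text{ for some }u\in\mathbb S^k\big).
$$
It is non-decreasing in $k$, and $h_0(A)\ge\mu(A)$.

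For $f\ge0$ and $\Lambda>0$, the *free energy* and the *anchored value* are
$$
\mathcal F(f)=-\frac1\gamma\ln\mathbb E\,e^{-\gamma f(w_0)},\qquad
\mathcal A_\Lambda(f)=\mathbb E\inf_w\big\{f(w)+\Lambda\|w-w_0\|^2\big\}.
$$

## 3 Sketch of the Analysis

Let $A=\{p\le a\}$. By Weyl's formula, the measure of $A^r\setminus A$ is bounded by an integral of $|\det(I+tK)|e^{-tc}$ over $\partial A\times[0,r]$. Here $K$ is the shape operator of $\partial A$ and $c$ is the normal component of the position vector. Both $\operatorname{tr}K$ and $c$ can be of order $\sqrt d$, so the two factors cannot be bounded separately. We expand them together:
$$
\det(I+tK)\,e^{-tc}=\sum_{j\ge0}\frac{t^j}{j!}\,\mathbb E\det\big(G_j^\top KG_j-cI_j\big), \tag{3}
$$
where $G_j$ has $j$ independent standard Gaussian columns.

The matrix in the $j$-th term is proportional to the shape operator of a level set of $u\mapsto p(\Gamma u)$ on $\mathbb S^{j+1}$. This level set is algebraic and has dimension $j$, so Bézout's theorem bounds its total absolute curvature independently of $d$. Moreover, it is empty unless the random sphere meets $A$.

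The resulting series is dominated by its first $O(q^2r^2)$ terms. If $A^r$ is large, a random sphere of dimension $k=O(1+q^2r^2)$ must therefore meet $A$ with probability at least $e^{-O(k)}$. On such a sphere, a point with $p\le a$ is surrounded by a $k$-dimensional cap on which $p\le a+\varepsilon$. Each point of the sphere has law $\mu$, so averaging the size of the cap gives a lower bound on $\mu(p\le a+\varepsilon)$.

## 4 Main results

### 4.1 Geometric analysis

We start from the tube inequality on which the other results rest.

**Lemma 1 (Tube Inequality).** *Let $p$ be a polynomial of degree at most $q$ on $\mathbb R^d$ and let $A=\{p\le a\}$. For all $r\ge0$,*
$$
\mu(A^r)\le\sum_{k\ge0}\frac{((q+1)r)^k}{\sqrt{k!}}\;h_k(A).
$$

**Theorem 2 (Reverse Isoperimetry).** *In the setting of Lemma 1, let $s$ be the standard deviation of $p$ under $\mu$, and suppose that $\mu(A^r)\ge\beta>0$. Then for every integer $k\ge3(q+1)^2r^2+3\ln(4/\beta)$ and every $\varepsilon>0$,*
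$$
\mu(p\le a+\varepsilon)\ge\Big(2+\frac{216\,k^qs}{\varepsilon}\Big)^{-k}.
$$

Applying this at a well-chosen level gives the two-sided estimate of the free energy.

**Theorem 3 (Free Energy).** *Let $P\ge0$ be a polynomial of degree at most $q$, and let $b,L,\kappa$ be as in (1). Then*
$$
\mathcal A_\lambda(P)\le\mathcal F(P)\le\mathcal A_{\kappa\lambda}(P)+\frac{220\,qL^2}{\gamma}.
$$

Since $\mathcal A_{\kappa\lambda}(P)-\inf P\le\kappa(\mathcal A_\lambda(P)-\inf P)$, the theorem determines $\mathcal F(P)-\inf P$ for each individual $P$, up to the factor $\kappa$ and the additive term. It also has a direct meaning in terms of risk. We have $\mathcal F(P)=\frac1\gamma\int_0^\gamma U(t)\,dt$, where $U(t)$ is the mean of $P$ under the law of $w_0$ reweighted by $e^{-tP}$. Thus the theorem characterizes the risk of the population Gibbs density, averaged over inverse temperatures.

**Proposition 4 (Optimality).** *Let $\gamma=\sigma=1$, and let $n\ge2$ and $r\ge(3n)^{11}$ be integers. There is a polynomial $P\ge0$ of degree at most $6n$, with $\min P=0$ and $\ln(2+\mathbb E\,P(w_0))\le3\ln r$, such that*
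$$
\mathcal A_\Lambda(P)\le62\,\Lambda r^2\quad\text{for all }\Lambda>0,\qquad\quad \mathcal F(P)\ge U(1)\ge\frac{n^3r^2\ln r}{256}.
$$

Letting $r\to\infty$ shows that $\kappa\gtrsim q^3L$ is necessary in Theorem 3, even if the additive term is replaced by an arbitrary polynomial in $q$ and $L$.

**Remark.** Smoothness cannot replace the degree. Take $\gamma=\sigma=1$ and $f(w)=\frac vd\sum_{i\le d}(1-\cos(\sqrt{vd}\,w_i))$. The values, gradients and Hessians of $f$ are bounded in norm by $2v$, $v^{3/2}$ and $v^2$. Nevertheless $\mathcal A_v(f)\le\pi^2$, while $\mathcal F(f)\to v$ as $d\to\infty$ by the law of large numbers.

### 4.2 Statistical analysis

The next lemma bounds the anchored value by an effective dimension.

**Lemma 5 (Effective Dimension).** *Let $P\ge0$ be twice continuously differentiable, let $\Lambda>0$, and let $\theta$ be uniform on $[0,1]$ and independent of $w_0$. Almost surely, $P(w)+\Lambda\|w-\sqrt\theta\,w_0\|^2$ has a unique minimizer $w^\star$, and $H^\star=\nabla^2P(w^\star)$ satisfies $H^\star+2\Lambda I\succ0$. Moreover,*
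$$
\mathcal A_\Lambda(P)\le\min_w\big\{P(w)+\Lambda\|w\|^2\big\}+\Lambda\sigma^2\,\mathbb E\operatorname{tr}\!\big(H^\star(H^\star+2\Lambda I)^{-1}\big).
$$

Equality holds for quadratic $P$. Negative eigenvalues of $H^\star$ only decrease the trace.

**Assumption 1.** $R\le P$ for a polynomial $P$ of degree at most $q$ with $\mathbb E\,P(w_0)\le b$.

For fast rates we also use a Bernstein condition.

**Assumption 2.** There are $B>0$ and $\ell^\circ:\mathcal Z\to[0,M]$, with mean $R^\circ$, such that $\mathbb E_z(\ell(w,z)-\ell^\circ(z))^2\le B\,(R(w)-R^\circ)$ for all $w$.

Consider the square loss with labels in $[-1,1]$ and predictions clipped to $[-1,1]$. Assumption 2 then holds for every distribution, with $M=4$, $B=16$, and $\ell^\circ$ the loss of the regression function.

**Theorem 6 (Excess Risk Bound).** *Under Assumption 1,*
$$
\mathbb E\,R(\hat w)\le\mathcal A_{\kappa\lambda}(P)+\frac{220\,qL^2}{\gamma}+\frac{M^2\gamma}{8m},
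$$
*and in particular (2) holds. If Assumption 2 also holds and $\gamma\le m/\max\{M,2B\}$, then*
$$
\mathbb E\,R(\hat w)-R^\circ\le2\big(\mathcal A_{\kappa\lambda}(P)-R^\circ\big)+\frac{440\,qL^2}{\gamma}.
$$

**Corollary 7 (Comparison with Any Algorithm).** *Fix $\sigma$, let $\lambda=1/(2\gamma\sigma^2)$, and suppose that Assumption 1 holds. Let $w_{\rm alg}$ be any random vector, jointly distributed with $w_0$, such that $\mathbb E\|w_{\rm alg}-w_0\|^2\le r^2\sigma^2$. For $\gamma=\sqrt{q^3(1+r^2)m}/M$,*
$$
\mathbb E\,R(\hat w)-\mathbb E\,P(w_{\rm alg})\lesssim ML^2\sqrt{\frac{q^3(1+r^2)}{m}} .
$$
*Under Assumption 2 and for $\gamma=m/\max\{M,2B\}$,*
$$
\mathbb E\,R(\hat w)-R^\circ-2\big(\mathbb E\,P(w_{\rm alg})-R^\circ\big)\lesssim\frac{(M+B)L^2q^3(1+r^2)}{m}.
$$

Polynomial majorants also reach non-polynomial models. Consider a network with $D$ hidden layers of arbitrary widths,
$$
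u_1=\alpha_1W_1x,\qquad u_{l+1}=\alpha_{l+1}W_{l+1}\tanh(u_l),\quad l=1,\dots,D .
$$
Its output is the scalar $u_{D+1}$, the scalings $\alpha_l\in(0,1]$ are fixed, and $w=(W_1,\dots,W_{D+1})\in\mathbb R^d$. Take $\sigma=1$, $\|x\|\le1$, $|y|\le1$, and the clipped square loss.

Fix $a\in[0,1]$, $r\ge0$ and $T\ge1$. Call $w$ *good* if its unclipped mean squared error on $S$ is at most $a$ and all its hidden pre-activations on $S$ lie in $[-T,T]$. Call $S$ *trainable* if, with probability at least $1/2$ over $w_0$, some good $w$ lies within distance $r$ of $w_0$.

**Theorem 8 (Tanh Networks).** *There is a universal constant $C$ such that the following holds. If $S$ is trainable with probability at least $1-\delta$, then for all $\varepsilon\in(0,1]$ and $\gamma>0$,*
$$
\mathbb E\,R(\hat w)\le a+\varepsilon+4\delta+\frac{\mathcal K}{\gamma}+\frac{2\gamma}{m},\qquad
\mathcal K=(1+r^2)\Big(CDT\ln\frac{2dT(1+r)}{\varepsilon}\Big)^{4D}.
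$$

## 5 Proofs

### 5.1 Common Tools

Besides the area and coarea formulas and Sard's theorem, we use the following facts.

**(T1) Hypercontractivity** (Janson, 1997, Chapter 5). If $\deg p\le q$ and $k\ge2$, then $\|p\|_k\le(k-1)^{q/2}\|p\|_2$. With $k=4$, Hölder's inequality gives $\|p\|_2\le3^q\|p\|_1$.

**(T2) Transportation** (Talagrand, 1996). For every probability measure $\rho$, there is a coupling of $x\sim\mu$ and $y\sim\rho$ with $\mathbb E\|x-y\|^2\le2\,\mathrm{KL}(\rho\,\|\,\mu)$.

**(T3) Crofton's formula** (Howard, 1993). Let $k\ge2$ and let $N:\Sigma\to\mathbb S^k$ be an immersion of a $(k-1)$-dimensional manifold. A uniformly random great circle $\mathcal C$ is almost surely transversal to $N$, and $\mathbb E\,\#N^{-1}(\mathcal C)=\frac{2}{|\mathbb S^{k-1}|}\int_\Sigma\operatorname{Jac}N$.

**(T4) Bézout's bound** (Bochnak et al., 1998, Section 11.5). For $n$ polynomial equations in $n$ real unknowns, the number of solutions with invertible Jacobian is at most the product of the degrees.

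**(T5) Alexandrov's theorem** (Villani, 2009, Chapter 14). Let $\phi:\mathbb R^d\to\mathbb R$ be convex. At almost every $x$ it is differentiable, and there is a matrix $\Phi(x)\succeq0$ such that every element of $\partial\phi(x+h)$ equals $\nabla\phi(x)+\Phi(x)h+o(\|h\|)$. The distributional Laplacian $\Delta\phi$ is a measure that dominates $\operatorname{tr}\Phi(x)\,dx$.

**(T6) Polynomial inequalities** (DeVore and Lorentz, 1993; Trefethen, 2013, Theorem 8.2).

- A trigonometric polynomial $g$ of degree at most $q$ satisfies $\max|g'|\le q\max|g|$.
- A polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $|2u|^n$ at every real $u$ with $|u|\ge1$.
- Let a function be analytic and bounded by one inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. On $[-1,1]$ it is within $2\varrho^{-n}/(\varrho-1)$ of a polynomial of degree at most $n$.

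We also need the standard PAC-Bayesian step (Zhang, 2006; Catoni, 2007).

**Lemma 9.** *We have $\mathbb E\,R(\hat w)\le\mathbb E\,\mathcal F(\hat R_S)+\frac{M^2\gamma}{8m}$ and $\mathbb E\,\mathcal F(\hat R_S)\le\mathcal F(R)$. Under Assumption 2 with $\gamma\le m/\max\{M,2B\}$, we also have $\mathbb E\,R(\hat w)-R^\circ\le2(\mathbb E\,\mathcal F(\hat R_S)-R^\circ)$.*

*Proof.* Let $\mathrm{KL}(\rho)$ denote the divergence of $\rho$ from the law of $w_0$. The Gibbs variational principle gives
$$
\gamma\mathcal F(f)=\min_\rho\{\gamma\,\mathbb E_\rho f+\mathrm{KL}(\rho)\},
$$
and for $f=\hat R_S$ the minimizer is $\hat p_{S,\gamma}$. In particular $\mathcal F$ is concave, which proves the second claim.

Suppose that $\mathbb E_S\,e^{\xi(w,S)}\le1$ for each $w$. The same principle and Jensen's inequality give $\mathbb E\,\xi(\hat w,S)\le\mathbb E\,\mathrm{KL}(\hat p_{S,\gamma})$, that is,
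$$
\mathbb E\big[\xi(\hat w,S)+\gamma\hat R_S(\hat w)\big]\le\gamma\,\mathbb E\,\mathcal F(\hat R_S).
$$
Hoeffding's lemma allows $\xi=\gamma(R-\hat R_S)-\frac{M^2\gamma^2}{8m}$, which proves the first claim.

For the last claim let $t=\gamma/m$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
$$
\mathbb E_z\,e^{-t(\ell-\ell^\circ)}\le e^{-(t-Bt^2)(R-R^\circ)}\le e^{-t(R-R^\circ)/2}.
$$
So we may take $\xi=\frac\gamma2(R-R^\circ)-\gamma\hat R_S+\frac\gamma m\sum_i\ell^\circ(z_i)$. ∎

### 5.2 The Tube Inequality

Let $k\ge1$ and let $g$ be a polynomial of degree at most $q$ on $\mathbb R^{k+1}$. Define
$$
\Sigma_a=\{u\in\mathbb S^k: g(u)=a,\ \nabla_{\mathbb S}g(u)\ne0\},\qquad
\chi(u)=\frac{\big|\det\big(\nabla^2_{\mathbb S}g(u)|_{T_u\Sigma_a}\big)\big|}{\|\nabla_{\mathbb S}g(u)\|^{k-1}}\quad(u\in\Sigma_a),
$$
and set $\chi=0$ where $\nabla_{\mathbb S}g$ vanishes.

**Lemma 10 (Total Curvature).** *For every $a$, $\ \int_{\Sigma_a}\chi\le|\mathbb S^{k-1}|\,(q+1)^k$.*

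*Proof.* For $k=1$ the integral counts the simple zeros of a trigonometric polynomial of degree at most $q$. There are at most $2q$ of them, and $|\mathbb S^0|=2$.

Let $k\ge2$ and consider the Gauss map $N=\nabla_{\mathbb S}g/\|\nabla_{\mathbb S}g\|$ from $\Sigma_a$ to $\mathbb S^k$. For $v,v'\in T_u\Sigma_a$, the vector $DN\,v$ is orthogonal to $N$ and to $u$, and
$$
\langle DN\,v,v'\rangle=\nabla^2_{\mathbb S}g(v,v')/\|\nabla_{\mathbb S}g\| .
$$
Hence $\operatorname{Jac}N=\chi$, and $N$ is an immersion on $\Sigma'=\Sigma_a\cap\{\chi>0\}$.

Let $\mathcal C$ be a great circle transversal to this immersion. Let $v_1,\dots,v_{k-1}$ be a basis of the orthogonal complement of its plane. Every $u\in\Sigma'$ with $N(u)\in\mathcal C$ solves
$$
\|u\|^2=1,\qquad g(u)=a,\qquad\big\langle v_i,\ \nabla g(u)-\langle u,\nabla g(u)\rangle u\big\rangle=0\quad(i\le k-1).
$$
The first two equations have independent differentials with common kernel $T_u\Sigma_a$. On this kernel, the remaining differentials are $v\mapsto\|\nabla_{\mathbb S}g\|\langle v_i,DN\,v\rangle$, and they are independent by transversality. So the Jacobian of the system is invertible at $u$.

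By (T4) there are at most $2q(q+1)^{k-1}$ such points, and (T3) gives the claim. ∎

**Lemma 1 (restated).** *If $\deg p\le q$ and $A=\{p\le a\}$, then $\mu(A^r)\le\sum_{k\ge0}((q+1)r)^kh_k(A)/\sqrt{k!}$.*

*Proof.* It suffices to treat almost every $a$. Indeed, if $a_n\downarrow a$, then $h_k(\{p\le a_n\})\downarrow h_k(A)$ by compactness of $\mathbb S^k$. The series then converges by dominated convergence, while $A^r\subseteq\{p\le a_n\}^r$.

At a point $y$ with $\nabla p(y)\neq0$, put
$$
\nu=\frac{\nabla p(y)}{\|\nabla p(y)\|},\qquad c=\langle y,\nu\rangle,\qquad K=\frac{\nabla^2p(y)|_{\nu^\perp}}{\|\nabla p(y)\|},
$$
where the Hessian is restricted as a bilinear form. Let $G_j$ have $j$ independent standard Gaussian columns in $\nu^\perp$. For $k\ge1$ and a regular value $a$ of $p$, define
$$
J_k(y)=\mathbb E\big|\det(G_{k-1}^\top KG_{k-1}-cI_{k-1})\big|,\qquad \mathcal I_k(a)=\int_{\{p=a\}}J_k\,\varphi .
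$$

*Step 1: expanding the tube.* Let $e_i(K)$ be the $i$-th elementary symmetric function of the eigenvalues of $K$. An $i\times i$ standard Gaussian matrix has expected squared determinant $i!$. Diagonalizing $K$ and applying the Cauchy–Binet formula therefore gives $\mathbb E\det(G_i^\top KG_i)=i!\,e_i(K)$. Expanding in principal minors,
$$
\mathbb E\det(G_j^\top KG_j-cI_j)=\sum_{i\le j}\binom ji(-c)^{j-i}\,i!\,e_i(K).
$$
Multiplying by $t^j/j!$ and summing over $j$ proves (3).

Let $a$ be a regular value. Each $x\in A^r\setminus A$ can be written as $y+t\nu(y)$, where $y\in\{p=a\}$ is a nearest point of $A$ and $0<t\le r$. The map $(y,t)\mapsto y+t\nu(y)$ has Jacobian $|\det(I+tK)|$, and $\varphi(y+t\nu)\le\varphi(y)e^{-tc}$. By the area formula and (3),
$$
\mu(A^r\setminus A)\le\int_{\{p=a\}}\varphi\int_0^r|\det(I+tK)|\,e^{-tc}\,dt\le\sum_{k\ge1}\frac{r^k}{k!}\,\mathcal I_k(a). \tag{4}
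$$

*Step 2: passing to a random sphere.* Fix $k\ge1$ and let $g(u)=p(\Gamma u)$. For measurable $\omega:\mathbb R\to[0,\infty)$, the coarea formula on $\mathbb S^k$ and the rotation invariance of $\Gamma$ give
$$
\int \omega(a)\,\mathbb E\Big[\int_{\Sigma_a}\chi\Big]da=|\mathbb S^k|\;\mathbb E\big[\omega(g(u_0))\,\chi(u_0)\,\|\nabla_{\mathbb S}g(u_0)\|\big], \tag{5}
$$
where $u_0$ is the first basis vector.

Write $\Gamma=[\,y,\ \Gamma'\,]$ and condition on $y$. The integrand vanishes if $\nabla p(y)=0$. Otherwise, differentiating $p(y\cos t+\Gamma'v\sin t)$ at $t=0$ for unit vectors $v$ gives
$$
\nabla_{\mathbb S}g(u_0)=\|\nabla p(y)\|\,\xi,\qquad
\nabla_{\mathbb S}^2g(u_0)=\Gamma'^\top\nabla^2p(y)\,\Gamma'-c\,\|\nabla p(y)\|\,I_k,
$$
where $\xi=\Gamma'^\top\nu\sim\mathcal N(0,I_k)$.

The vector $\xi$ is independent of $(I-\nu\nu^\top)\Gamma'$. Let the columns of $O$ be an orthonormal basis of $\xi^\perp$, chosen as a function of $\xi$. Then $\Gamma'O=(I-\nu\nu^\top)\Gamma'O$ has the law of $G_{k-1}$ and is independent of $\xi$. Therefore
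$$
\mathbb E\big[\chi(u_0)\|\nabla_{\mathbb S}g(u_0)\|\ \big|\ y\big]=\|\nabla p(y)\|\;J_k(y)\;\mathbb E\|\xi\|^{2-k}.
$$
In polar coordinates, $\mathbb E\|\xi\|^{2-k}=(2\pi)^{-k/2}|\mathbb S^{k-1}|$. Insert this into (5) and apply the coarea formula to $p$ on $\mathbb R^d$. Since $\omega$ is arbitrary, for almost every $a$,
$$
\mathbb E\int_{\Sigma_a}\chi=\frac{|\mathbb S^k|\,|\mathbb S^{k-1}|}{(2\pi)^{k/2}}\;\mathcal I_k(a). \tag{6}
$$

*Step 3: counting.* The set $\Sigma_a$ is empty unless $\Gamma\mathbb S^k$ meets $A$. Lemma 10 and (6) thus give
$$
\mathcal I_k(a)\le\frac{(2\pi)^{k/2}}{|\mathbb S^k|}\,(q+1)^k\,h_k(A).
$$
Polar coordinates in $\mathbb R^{k+1}$ show that $(2\pi)^{k/2}/|\mathbb S^k|=m_k/2$, where $m_k$ is the $k$-th absolute moment of $\mathcal N(0,1)$. From $m_0,m_1\le1$ and $m_{k+2}=(k+1)m_k$ we get $m_k\le\sqrt{k!}$.

Almost every $a$ is a regular value and satisfies (6) for all $k$. Substituting into (4) and adding $\mu(A)\le h_0(A)$ completes the proof. ∎

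### 5.3 Volume and Free Energy Bounds

**Lemma 11 (From Hitting to Volume).** *In the setting of Theorem 2, for all integers $k\ge2$ and all $\varepsilon>0$,*
$$
h_k(A)\le e^{-k}+\Big(1+\frac{108\,q^2k^{q/2}s}{\varepsilon}\Big)^k\mu(p\le a+\varepsilon).
$$

*Proof.* A cap of geodesic radius $\rho\le\pi$ covers a fraction at least $(\rho/\pi)^k$ of $\mathbb S^k$. This follows by rescaling $\int_0^\rho\sin^{k-1}t\,dt$ and using $\sin(\rho t/\pi)\ge\frac\rho\pi\sin t$ on $[0,\pi]$.

Let $g(u)=p(\Gamma u)-\mathbb E_\mu p$ and $Y=\max_{\mathbb S^k}|g|$. On each great circle $g$ is a trigonometric polynomial of degree at most $q$. By (T6) it is $qY$-Lipschitz for the geodesic distance. Hence $|g|\ge Y/2$ on a cap of radius $1/(2q)$, and the spherical average of $|g|^k$ is at least $(Y/(4\pi q))^k$.

By (T1), the expectation of this average is $\|p-\mathbb E_\mu p\|_k^k\le(k^{q/2}s)^k$. Markov's inequality gives $Y\le4e\pi qk^{q/2}s$ with probability at least $1-e^{-k}$.

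Suppose that this event holds and that $\Gamma\mathbb S^k$ meets $A$. Then $p(\Gamma u)\le a+\varepsilon$ on a cap of radius $\min\{\pi,\varepsilon/(qY)\}$. Since $4e\pi^2\le108$, this cap covers a fraction at least $(1+108q^2k^{q/2}s/\varepsilon)^{-k}$ of the sphere. The expected fraction of the sphere on which $p(\Gamma u)\le a+\varepsilon$ equals $\mu(p\le a+\varepsilon)$, and the claim follows. ∎

**Theorem 2 (restated).** *If $\mu(A^r)\ge\beta$ and $k\ge3(q+1)^2r^2+3\ln(4/\beta)$, then $\mu(p\le a+\varepsilon)\ge(2+216k^qs/\varepsilon)^{-k}$.*

*Proof.* Let $\tau=(q+1)r$. For any set $E$ of non-negative integers, Cauchy–Schwarz gives
$$
\sum_{j\in E}\frac{\tau^j}{\sqrt{j!}}\le\Big(\sum_{j\ge0}\frac{(2\tau^2)^j}{j!}\Big)^{1/2}\Big(\sum_{j\in E}2^{-j}\Big)^{1/2}=e^{\tau^2}\Big(\sum_{j\in E}2^{-j}\Big)^{1/2}.
$$
In Lemma 1, bound $h_j$ by $h_k$ for $j\le k$ and by one for $j>k$. This gives
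$$
\beta\le e^{\tau^2}\big(\sqrt2\,h_k(A)+2^{-k/2}\big).
$$
The choice of $k$ ensures $2^{-k/2}\le e^{-k/3}\le\beta e^{-\tau^2}/4$. Hence $\sqrt2\,h_k(A)\ge3\cdot2^{-k/2}$, and so $h_k(A)-e^{-k}\ge2^{-k}$. Finally $k\ge5$, which implies $q^2\le k^{q/2}$. Lemma 11 now gives the result. ∎

**Theorem 3 (restated).** *$\mathcal A_\lambda(P)\le\mathcal F(P)\le\mathcal A_{\kappa\lambda}(P)+220\,qL^2/\gamma$.*

*Proof.* Put $V(x)=\gamma P(\sigma x)$, $v=\gamma b$, and $V_t(x)=\min_y\{V(y)+\frac t2\|x-y\|^2\}$. Then $\mathbb E_\mu V\le v$, $\ \gamma\mathcal F(P)=-\ln\mathbb E_\mu e^{-V}$, and $\gamma\mathcal A_{t\lambda}(P)=\mathbb E_\mu V_t$.

For the lower bound, take $d\rho\propto e^{-V}d\mu$ and the coupling in (T2):
$$
-\ln\mathbb E_\mu e^{-V}=\mathbb E_\rho V+\mathrm{KL}(\rho\,\|\,\mu)\ge\mathbb E\big[V(y)+\tfrac12\|x-y\|^2\big]\ge\mathbb E_\mu V_1 .
$$

For the upper bound, let $J=\mathbb E_\mu V_\kappa\le v$. By Markov's inequality, $\mu(V_\kappa\le J+1)\ge1/(J+1)$. For $x$ in this set, let $y$ attain the minimum and let $j=\lceil V(y)\rceil$. Then $0\le j<J+2$ and $\frac\kappa2\|x-y\|^2\le J+2-j$.

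There are at most $J+3$ possible values of $j$, and $(J+1)(J+3)\le(v+2)^2$. So for one of these values,
$$
\mu\big(\{V\le j\}^r\big)\ge\beta:=(v+2)^{-2},\qquad\text{where } r^2=\frac{2(J+2-j)}{\kappa}.
$$
We apply Theorem 2 with $\varepsilon=1$ and the smallest admissible $k$. Since $L\ge\ln2$,
$$
k\le12q^2r^2+6L+3\ln4+1\le\frac{J+2-j}{15\,qL}+14L\le7(v+2).
$$
By (T1) and $V\ge0$, the standard deviation of $V$ satisfies $s\le3^qv$. Hence
$$
\ln(2+216k^qs)\le\ln218+q\ln21+(q+1)L\le15\,qL .
$$
Using $\mathbb E_\mu e^{-V}\ge e^{-(j+1)}\mu(V\le j+1)$, we conclude that
$$
-\ln\mathbb E_\mu e^{-V}\le j+1+15\,qLk\le J+3+210\,qL^2\le J+220\,qL^2 .
$$
∎

### 5.4 Excess Risk Bounds

**Lemma 5 (restated).** *The minimizer $w^\star$ is almost surely unique and non-degenerate, and $\mathcal A_\Lambda(P)\le\min_w\{P(w)+\Lambda\|w\|^2\}+\Lambda\sigma^2\,\mathbb E\operatorname{tr}(H^\star(H^\star+2\Lambda I)^{-1})$.*

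*Proof.* Let $P_\Lambda(x)=\min_w\{P(w)+\Lambda\|w-x\|^2\}$ and
$$
\phi(x)=\frac{\|x\|^2}2-\frac{P_\Lambda(x)}{2\Lambda}=\max_w\Big\{\langle x,w\rangle-\frac{\|w\|^2}{2}-\frac{P(w)}{2\Lambda}\Big\}.
$$
The function $\phi$ is convex and grows at most quadratically. Every minimizer $w$ in the definition of $P_\Lambda(x)$ belongs to $\partial\phi(x)$ and satisfies
$$
x=w+\nabla P(w)/(2\Lambda). \tag{7}
$$
At a point $x$ where the conclusion of (T5) holds, the minimizer is therefore unique. Let $H$ be the Hessian of $P$ at this minimizer. Subtracting (7) at $x$ from (7) at $x+h$ and letting $h\to0$ gives $I=(I+H/(2\Lambda))\,\Phi(x)$. Since $\Phi(x)\succeq0$, it follows that $H+2\Lambda I\succ0$ and
$$
\operatorname{tr}\big(H(H+2\Lambda I)^{-1}\big)=d-\operatorname{tr}\Phi(x).
$$
This applies almost surely to $x=\sqrt\theta\,w_0$, which has a density.

Let $\varphi_t$ be the density of $\sqrt t\,w_0$. By the heat equation and (T5), for $t>0$,
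$$
\frac{d}{dt}\,\mathbb E\,\phi(\sqrt t\,w_0)=\frac{\sigma^2}2\int\varphi_t\,d(\Delta\phi)\ge\frac{\sigma^2}{2}\,\mathbb E\operatorname{tr}\Phi(\sqrt t\,w_0).
$$
Integrating over $(0,1]$ gives $\mathbb E\,\phi(w_0)-\phi(0)\ge\frac{\sigma^2}2\mathbb E\operatorname{tr}\Phi(\sqrt\theta\,w_0)$. Therefore
$$
\mathbb E\,P_\Lambda(w_0)-P_\Lambda(0)=\Lambda\sigma^2d-2\Lambda\big(\mathbb E\,\phi(w_0)-\phi(0)\big)\le\Lambda\sigma^2\,\mathbb E\big[d-\operatorname{tr}\Phi(\sqrt\theta\,w_0)\big],
$$
which is the claim. ∎

**Proof of Theorem 6.** By Lemma 9 and monotonicity, $\mathbb E\,\mathcal F(\hat R_S)\le\mathcal F(R)\le\mathcal F(P)$. Bound $\mathcal F(P)$ by Theorem 3 and insert the result into the two risk bounds of Lemma 9. Inequality (2) follows from Lemma 5 with $\Lambda=\kappa\lambda$, for which $\Lambda\sigma^2=\kappa/(2\gamma)$. ∎

**Proof of Corollary 7.** Choosing $w=w_{\rm alg}$ in the anchored value gives
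$$
\mathcal A_{\kappa\lambda}(P)\le\mathbb E\,P(w_{\rm alg})+\frac{180\,q^3Lr^2}{\gamma}.
$$
Substitute this and the stated values of $\gamma$ into Theorem 6. ∎

### 5.5 Tanh Networks

**Proof of Theorem 8.** Fix a trainable $S$, and let $\mathrm{MSE}(w)$ be the unclipped mean squared error on $S$. We will show that
$$
\mu(\mathrm{MSE}\le a+\varepsilon)\ge e^{-\mathcal K}. \tag{8}
$$
Since $\hat R_S\le\mathrm{MSE}$, this gives $\mathcal F(\hat R_S)\le a+\varepsilon+\mathcal K/\gamma$. For all other samples $\mathcal F(\hat R_S)\le4$, so the theorem then follows from Lemma 9.

*A polynomial activation.* Set $\eta=\varepsilon/10$ and $\rho=2\sqrt d+r$. Let $n$ be the smallest even integer above $C_0DT\ln(2dT(1+r)/\varepsilon)$, and let $\zeta=22Te^{-n/(12T)}$. For a large enough universal $C_0\ge1$,
$$
4\zeta^2dD(1+\rho^2)^D\le\eta^2. \tag{9}
$$
The function $\tanh$ is analytic and bounded by one on the strip $|\operatorname{Im}u|\le\pi/4$. Apply (T6) on $[-8T,8T]$ with $\varrho=1+1/(11T)$. This gives a polynomial $Q$ of degree at most $n$ that is within $\zeta$ of $\tanh$ on that interval. Outside the interval, (T6) gives $|Q(u)|\le2(u/(4T))^n$. Thus, for all real $u$,
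$$
|\tanh u-Q(u)|\le\psi(u):=\zeta+3\Big(\frac u{4T}\Big)^n .
$$
Moreover $\psi\le2\zeta$ on $[-2T,2T]$, and both $|Q(u)|$ and $\psi(u)$ are at most $(2+|u|)^n$.

*A polynomial majorant.* Let $\tilde u_l$ be the pre-activations of the network with $Q$ in place of $\tanh$, so that $\tilde u_1=u_1$. Since $\tanh$ is 1-Lipschitz,
$$
\|u_{l+1}-\tilde u_{l+1}\|\le\|w\|\big(\|u_l-\tilde u_l\|+\|\psi(\tilde u_l)\|\big).
$$
Iterating and applying Cauchy–Schwarz, for every $w$,
$$
\|u_{l+1}-\tilde u_{l+1}\|^2\le\mathcal E_l:=D(1+\|w\|^2)^D\sum_{j\le l}\|\psi(\tilde u_j)\|^2. \tag{10}
$$
Let $p(w)$ be the average over $S$ of $(1+\eta)(\tilde u_{D+1}-y)^2+(1+1/\eta)\,\mathcal E_D$. By (10), $p\ge\mathrm{MSE}$ everywhere. Since $\deg\tilde u_l\le(n+1)^{l-1}$, the degree of $p$ is at most $q=4(n+1)^D$.

*The majorant is tight at good points.* Let $w$ be good with $\|w\|\le\rho$, and fix a training input. Suppose that the entries of $\tilde u_1,\dots,\tilde u_l$ lie in $[-2T,2T]$. Then (9) gives $\mathcal E_l\le\eta^2\le1$, and for $l<D$, (10) puts the entries of $\tilde u_{l+1}$ in $[-2T,2T]$ as well. By induction $\mathcal E_D\le\eta^2$, so
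$$
p(w)\le(1+\eta)(\sqrt a+\eta)^2+\eta^2+\eta\le a+9\eta .
$$
Since $\mu(\|w_0\|>2\sqrt d)\le1/4$, trainability gives $\mu(\{p\le a+9\eta\}^r)\ge1/4$.

*The size of the majorant.* Let $X=d(2+\|w\|)$. Both $\|Q(\tilde u_l)\|$ and $\|\psi(\tilde u_l)\|$ are at most $\sqrt d\,(2+\|\tilde u_l\|)^n$. By induction $2+\|\tilde u_l\|\le X^{(n+1)^{l-1}}$, and therefore $p\le4D^2X^q/\eta$. Gaussian moments give
$$
s\le\|p\|_2\le4D^2\eta^{-1}\big(d(2+\sqrt{2qd})\big)^q .
$$

Now apply Theorem 2 with $\beta=1/4$ and tolerance $\eta$. We may take $k\lesssim q^2(1+r^2)$, and then
$$
\ln(2+216k^qs/\eta)\lesssim q\ln\frac{qd(1+r)}{\varepsilon}\lesssim q^2 .
$$
Thus $-\ln\mu(p\le a+\varepsilon)\lesssim q^4(1+r^2)$. Since $p\ge\mathrm{MSE}$, this proves (8). ∎

### 5.6 Optimality

**Proof of Proposition 4.** For integers $|j|<n$ let $t_j=\operatorname{sign}(j)\ln\frac{n}{n-|j|}$. Let $Z$ be the set of these points, and let $Q(x)=\prod_j(x-t_j)$.

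For $0\le j\le n-2$ we have $1/n\le t_{j+1}-t_j\le2e^{t_j}/n$, and $t_{n-1}=\ln n$. Hence $\operatorname{dist}(x,Z)\le2e^{|x|}/n$ for all $x$. Also, every root other than a nearest one is at distance at least $1/(2n)$ from $x$. With expectations over $x\sim\mathcal N(0,1)$, we obtain
$$
\mathbb E\operatorname{dist}(x,Z)^2\le\frac{60}{n^2},\qquad
Q(x)^2\ge\frac{\operatorname{dist}(x,Z)^2}{(2n)^{4n}},\qquad
\mathbb E\,Q(x)^2\le\mathbb E(|x|+n)^{4n}\le(3n)^{4n}.
$$

Let $N=n^2r^2$ and $W=n^3r^2\ln r$. On $\mathbb R^{1+N}$ define
$$
P(y,x)=\frac{W}{32r^2}(y-r)^2+\frac{y^{2n}}{(3n)^{5n}}\sum_{i=1}^NQ(x_i)^2 .
$$
Its degree is at most $6n$. Since $\mathbb E\,y^{2n}\le(2n)^n$ and $\ln r\ge16$, we have $\mathbb E\,P\le W/16+N\le W/8$. In particular $2+\mathbb E\,P\le r^3$.

The polynomial vanishes on $\{r\}\times Z^N$. The expected squared distance from a Gaussian point to this set is at most $1+r^2+60r^2\le62r^2$, which proves the bound on $\mathcal A_\Lambda(P)$.

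If $y\ge r/2$, then $r\ge(3n)^{11}$ implies
$$
P(y,x)\ge\frac{r^{2n}}{(3n)^{11n}}\sum_i\operatorname{dist}(x_i,Z)^2\ge r^n\sum_i\operatorname{dist}(x_i,Z)^2 .
$$
Summing over the points of $Z$ gives $\mathbb E\,e^{-r^n\operatorname{dist}(x_i,Z)^2}\le2n\,r^{-n/2}\le r^{-n/4}$. Therefore
$$
\mathbb E\big[e^{-P}\,\mathbf 1\{y\ge r/2\}\big]\le r^{-nN/4}=e^{-W/4}.
$$
By Jensen's inequality $\mathbb E\,e^{-P}\ge e^{-W/8}$. So the Gibbs probability of $\{y\ge r/2\}$ is at most $e^{-W/8}\le1/2$. On the complement $P\ge W/128$, and hence $U(1)\ge W/256$. Finally, $\mathcal F(P)\ge U(1)$ because the difference is a KL divergence. ∎
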